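# Counting a vanishing proportion of false null hypotheses under general dependence: the critical effect size

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine how large effects must be for their number to be estimated consistently by a lower confidence bound that is valid under every dependence structure. When the proportion of false null hypotheses is a power of the number of tests, the critical effect size has three phases. One estimator attains all three, for every growth rate of the number of tests, and matching impossibility results are proved. For a fixed proportion, validity under general dependence costs only a constant factor. For a vanishing proportion it can cost an unbounded factor, even when the data are in fact independent, and we find the order of this factor.

*Some key words:* Lower confidence bound; Minimax rate; Multiple testing; Sparsity; Unknown dependence.

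## 1 INTRODUCTION

When $m$ hypotheses are tested, the number $m_1$ of false ones can often be assessed although none of them can be singled out. Meinshausen & Bühlmann (2005) asked for estimators that satisfy

$$\mathrm{pr}(\hat m_1\le m_1)\ge 1-\alpha \tag{1.1}$$

whatever the dependence between the tests, and proposed one based on permutations. Their Theorem 3 concerns two samples with sizes of order $n$. It gives $\hat m_1/m_1\to1$ under four conditions: the effects are bounded away from zero, the dependence is weak, $m_1/m$ has a limit in $(0,1)$, and $n^{-1}\log m\to\infty$. They remarked that the effects may shrink slowly, and left the case $m_1/m\to0$ open.

Here we find how small the effects may be, for fixed and for vanishing proportions. Suppose that $m_1$ is of order $m^{1-\beta}$ and that the mean absolute covariance is at most $m^{\tau-1}$, as it is for independent blocks of size $m^\tau$. With $h=\min(n,\log m)$, the critical effect size has order

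$$\rho=\begin{cases}(nh)^{-1/2}, & \beta=0,\\[2pt] (nh)^{-1/2}\{1+h/\log(en/h)\}, & 0<\beta<(1-\tau)/2,\\[2pt] (h/n)^{1/2}, & (1-\tau)/2<\beta<1.\end{cases} \tag{1.2}$$

Our estimator is given only the data and $\alpha$. It satisfies (1.1) in finite samples, without joint permutation invariance of the null components, and it is consistent for effects of larger order than $\rho$. No estimator with this coverage is consistent for effects of smaller order. In the regime of Meinshausen & Bühlmann, fixed effects are thus replaced by effects $c_n$ with $nc_n\to\infty$. The factor in braces in (1.2) disappears if the strength of dependence is known, so it is the price of requiring (1.1) under general dependence.

Hemerik et al. (2019) closed a gap in the justification of data-dependent permutation envelopes and improved the method. See also Blanchard et al. (2020) and, for closed testing, Goeman et al. (2021) and Vesely et al. (2023). Vanishing proportions were treated by Meinshausen & Rice (2006) under independence, and by Jeng (2023) and Bai & Jeng (2025) when the joint null distribution is available. The last two papers contain Gaussian counterparts of the upper bound in the third line of (1.2), and the boundary $\beta=(1-\tau)/2$ appears in the analysis of their estimators. Bounds calibrated on the null statistics alone need effects of larger order than $n^{-1/2}$, as shown in §2.5.

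Smaller effects can be reached by deconvolution when the statistics are independent and come from a known family; see Jin (2008), Carpentier & Verzelen (2019) and Brennan et al. (2020). The scale $(nh)^{-1/2}$ was found by Tian et al. (2017) and Vinayak et al. (2019) as the Wasserstein rate for estimating a mixing distribution from independent binomial counts. We borrow unbiased polynomial estimation and moment matching from this literature; see also Wu & Yang (2019). Two further ingredients are needed under unknown dependence. Theorem 2 bounds all moments of the covariances from the data. Lemma A4 shows that dependent true null hypotheses can imitate the low-order moments of a sparse signal exactly.

## 2 METHODS

### 2.1 Setting and notation

We observe two independent samples, each consisting of independent copies of an $m$-dimensional vector, $X_0$ or $X_1$. Let $n\ge3$ be the smaller sample size, which we take to be that of class 1, and put $N=\lfloor n/3\rfloor$. Pairing observations across classes gives independent copies $\xi_1,\ldots,\xi_{3N}$ of the vector with components $\mathrm{sign}(X_{1,k}-X_{0,k})$. The effect in component $k$ is the Wilcoxon parameter

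$$\theta_k=E(\xi_{1k})=\mathrm{pr}(X_{0,k}<X_{1,k})-\mathrm{pr}(X_{0,k}>X_{1,k}).$$

Write

$$m_1=\#\{k:\theta_k\ne0\},\qquad m_1(c)=\#\{k:|\theta_k|\ge c\},\qquad \kappa=m_1/m.$$

An estimator is called *valid* if (1.1) holds for all distributions of $X_0$ and $X_1$.

Meinshausen & Bühlmann count instead the fewest components whose removal leaves the same joint distribution in both classes. This *joint count* is at least $m_1$, so a valid estimator also bounds it from below. For continuous marginals, the two counts coincide under their Assumption 1.

With $\sigma_{kl}=\mathrm{cov}(\xi_{1k},\xi_{1l})$, let

$$a_d=m^{-2}\sum_{k,l}\sigma_{kl}^d,\qquad \bar\sigma=m^{-2}\sum_{k,l}|\sigma_{kl}|.$$

Throughout, $\varepsilon\in(0,1]$ is an upper bound for $\bar\sigma$, unknown to the estimator. The condition $\bar\sigma\le m^{\tau-1}$ is the analogue of their Assumption 2 for a single pair of observations. The elementary symmetric polynomial of degree $j$ is denoted by $e_j$, with $e_0=1$.

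### 2.2 A simple example

Divide the components into independent blocks, and let the components within a block be identical. In class 0 each block is uniform on $[-1,1]$. In class 1 it has density

$$\{1+2\theta\,\mathrm{sign}(x)\}/2\qquad(-1\le x\le1), \tag{2.1}$$

where $\theta\in[-1/2,1/2]$ may vary between blocks. The effect of each component in the block is then $\theta$, and the joint count equals $m_1$. If no block has more than $\varepsilon m$ components, then $\bar\sigma\le\varepsilon$. The failures of consistency proved below all occur within this family.

### 2.3 Confidence interval

A *dependence bound* is a collection of positive statistics $\hat a_d$, independent of $\xi_1,\ldots,\xi_N$, such that

$$E(a_d/\hat a_d)\le1\qquad(d\text{ even},\ 2\le d\le N). \tag{2.2}$$

One is constructed in §2.4.

For a polynomial $p(x)=\sum_jp_jx^j$ of degree at most $N$, the statistic

$$T(p)=\sum_{k=1}^m\sum_jp_j\binom Nj^{-1}e_j(\xi_{1k},\ldots,\xi_{Nk})$$

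is unbiased for $\sum_kp(\theta_k)$. We choose $p$ to approximate $1\{x\ne0\}$ from below. For an integer $J\ge1$ and an even $R\ge2$, define

$$g_J(2\sin\phi)=\frac1J\sum_{j=1}^J\sin^2(j\phi),\qquad p_{R,J}=\sum_{i=R/2}^{2R}\binom{2R}{i}g_J^i(1-g_J)^{2R-i}.$$

These are polynomials of degrees at most $2J$ and $4RJ$. The construction is modelled on amplitude estimation followed by a vote (Brassard et al., 2002).

The dependence bound determines $R$ and $J$. Fix $\delta\in(0,1/2]$. For $b=0,\ldots,\lfloor\log_2m\rfloor$, put $u_b=2^{-b}/(b+1)$. For even $R$ with $16\log(1/\delta)\le R\le N$, let

$$H_b(R)=\min\Big\{N,\ \min_{d\text{ even},\,R\le d\le N}\frac d2\Big(\frac{u_b^2}{\hat a_d}\Big)^{1/d}\Big\},\qquad J_b(R)=\Big\lfloor\frac{\delta^{3/2}\{NH_b(R)\}^{1/2}}{60R}\Big\rfloor. \tag{2.3}$$

Take the smallest $R$ that maximises $J=J_b(R)$, and set $T_b=T(p_{R,J})$. This is defined because $4RJ\le N$. If there is no admissible $R$, or if $J=0$, set $T_b=0$. The estimator is given by

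$$\hat m_1^{\delta}=\max_b\,\min(T_b-\delta2^{-b}m,\ 2^{-b}m),\qquad \hat m_1=\max\Big(0,\ \sup_{j\ge1}\hat m_1^{\,2^{-j}\alpha}\Big). \tag{2.4}$$

Only finitely many $j$ can give a positive value.

**Theorem 1.** *For any dependence bound and any $\alpha\in(0,1)$, the estimator (2.4) satisfies $\mathrm{pr}(\hat m_1\le m_1)\ge1-\alpha$.*

Proofs not given in the text are in the Appendix.

### 2.4 A dependence bound and its computation

Let $\zeta_i=(\xi_{N+i}-\xi_{2N+i})/2$ for $i=1,\ldots,N$. For a set $A$ of indices, let $\zeta_A$ be the componentwise product of the $\zeta_i$ with $i\in A$, and let $\zeta_\emptyset$ be the vector $\mathbf 1$ of ones. Define

$$G=\sum_{|A|\le d}\zeta_A\zeta_A^{\rm T},\qquad \Lambda_d=\min\Big\{\frac{\lambda_{\max}(G)}m,\ \frac1{m^2}\sum_{k,l}|G_{kl}|\Big\},\qquad \hat a_d=4^d\Lambda_d\binom{N+d}{d}^{-1}. \tag{2.5}$$

Since $G_{kl}=\sum_{j\le d}e_j(\zeta_{1k}\zeta_{1l},\ldots,\zeta_{Nk}\zeta_{Nl})$, each entry takes $O(Nd)$ operations, and no enumeration of subsets is needed.

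**Theorem 2.** *For all distributions of $X_0$ and $X_1$, (2.5) is a dependence bound. Moreover,*

$$E(\hat a_d)\le16^d\min\{(d/N)^d+\varepsilon^{1/2},\ (d/N)^{d/2}+\varepsilon\}. \tag{2.6}$$

*Proof of the first assertion.* Write $\langle x,y\rangle=m^{-1}\sum_kx_ky_k$. For every $y\in[-1,1]^m$,

$$\sum_{|A|\le d}\langle\zeta_A,y\rangle^2=m^{-2}y^{\rm T}Gy\le\Lambda_d. \tag{2.7}$$

Taking $y=\mathbf 1$ shows that $\Lambda_d\ge1$.

Adjoin $d$ further independent copies of $\zeta_1$. For a subset $S$ of $\{1,\ldots,N+d\}$ of size $d$, let $\Lambda^S$ be $\Lambda_d$ computed from the $N$ vectors outside $S$. Put $Z=\sum_{|S'|=d}\langle\zeta_{S'},\mathbf 1\rangle^2$.

Fix $S$. Each term of $Z$ equals $\langle\zeta_{S'\setminus S},\zeta_{S'\cap S}\rangle^2$. Applying (2.7) to each of the $2^d$ possible intersections $S'\cap S$ gives $Z\le2^d\Lambda^S$. As this holds for every $S$,

$$\sum_{|S|=d}\langle\zeta_S,\mathbf 1\rangle^2/\Lambda^S\le2^d.$$

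In each term the numerator and denominator are independent. The numerator has mean $2^{-d}a_d$, because $E(\zeta_{1k}\zeta_{1l})=\sigma_{kl}/2$. Hence $\binom{N+d}{d}2^{-d}a_dE(1/\Lambda_d)\le2^d$, which is (2.2). $\square$

The device of adjoining a set and then forgetting which set was adjoined was suggested by proofs of the spread lemma (Alweiss et al., 2021; Mossel et al., 2022). From now on, $\hat m_1$ uses (2.5) and is therefore valid.

### 2.5 Connection to permutation bounds

Regard the data as a matrix with one column per component. Call an estimator $\tilde m_1$ *null-calibrated* if $\mathrm{pr}(\tilde m_1\le|S|)\ge1-\alpha$ whenever the columns are independent and those outside $S$ have independent $\mathrm{Un}[-1,1]$ entries, whatever the distributions of the columns in $S$.

Any bound whose coverage follows from the behaviour of the null statistics alone has this property. Examples are the bounds of Hemerik et al. (2019) and closed testing with local permutation tests.

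**Proposition 1.** *Let $n,m_1\to\infty$ and $0<c\le K_0n^{-1/2}$. There is a $\delta=\delta(K_0)>0$ with the following property. For every null-calibrated $\tilde m_1$, some distribution with independent components, $m_1$ effects equal to $\pm c$ and no other effects gives*

$$\mathrm{pr}\{\tilde m_1\le(1-\delta)m_1\}\ge1-\alpha-o(1).$$

The estimator (2.4) escapes this limit because it also uses the independence of the observations in the non-null components.

### 2.6 Asymptotic power

Put

$$r=\log(e/\kappa),\qquad \ell=\log(e/\varepsilon),\qquad h=\min(n,\ell).$$

For $\varepsilon=m^{\tau-1}$ with fixed $\tau<1$, this $h$ has the same order as that in (1.2).

**Theorem 3.** *Fix $\gamma\in(0,1/2)$ and suppose that $m_1\ge1$. Let $c^*$ be either*

(a) $c^*=(r/n)^{1/2}$, *with no condition on the dependence, or*

(b) $c^*=(nh)^{-1/2}\{1+r/\log(en/h)\}$, *provided that $\kappa\ge\varepsilon^{1/2-\gamma}$.*

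*There is a constant $K$, depending only on $\gamma$, such that for $0<\delta\le\alpha$ and $c\ge K\delta^{-2}c^*$,*

$$\mathrm{pr}\{\hat m_1\ge m_1(c)-\delta m_1\}\ge1-\delta.$$

Suppose that all nonzero effects have absolute value at least $c_n$, and that $c_n/c^*\to\infty$. If the level is $\alpha_n=\min\{\alpha,(c^*/c_n)^{1/3}\}$, or tends to zero more slowly, Theorems 1 and 3 give $\hat m_1/m_1\to1$ in probability.

For fixed effects and a fixed proportion one may take $\alpha_n=\min(\alpha,n^{-1/5})$. Part (a) then gives the consistency conclusion of Theorem 3 of Meinshausen & Bühlmann (2005), for the present estimator, without their conditions on dependence and on the growth of $m$. If $\bar\sigma\le m^{\tau-1}$ and $n^{-1}\log m\to\infty$, part (b) needs only $nc_n\to\infty$.

### 2.7 Optimality

For $\kappa,\varepsilon\in[1/m,1]$, let $\mathcal P(\kappa,\varepsilon,c)$ be the class of distributions with

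$$\kappa/4\le m_1/m\le\kappa,\qquad \bar\sigma\le\varepsilon,\qquad m_1(c)=m_1.$$

Here $\kappa$ specifies the proportion only up to a constant factor. Let $n\to\infty$, with $m,\kappa,\varepsilon,c$ depending on $n$ and with $\alpha$ fixed. A valid estimator $\tilde m_1$ is *consistent* if, for every $\delta>0$, $\mathrm{pr}\{\tilde m_1\le(1-\delta)m_1\}\to0$ uniformly over $\mathcal P(\kappa,\varepsilon,c)$.

**Theorem 4.** *Let $r'=\min(r,n)$ and $\gamma\in(0,1/2)$. There is an absolute constant $k_0>0$ such that no valid estimator is consistent in any of the following cases:*

(a) *$c\le K_0(nh)^{-1/2}$ for some constant $K_0$, however large;*

(b) *$\kappa\to0$, $\kappa\ge\varepsilon^{1/2}$ and $c\le k_0(nh)^{-1/2}\{1+r'/\log(en/r')\}$;*

(c) *$\kappa\to0$, $\kappa\le\varepsilon^{1/2+\gamma}$ and $4c^2\le\min\{1,\gamma n^{-1}\log(1/\kappa)\}$.*

*Parts (a) and (c) also hold if coverage is required only for the joint count.*

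**Corollary 1.** *Let $n,m\to\infty$, let $\varepsilon=m^{\tau-1}$, and let $\kappa$ be of order $m^{-\beta}$, where $\tau,\beta\in[0,1)$ and $\beta\ne(1-\tau)/2$. Define $\rho$ by (1.2). Then $\hat m_1$ is consistent if $c/\rho\to\infty$. No valid estimator is consistent if $c/\rho$ stays below a sufficiently small positive constant. For $\beta=0$, a consistent valid estimator exists if and only if $c/\rho\to\infty$.*

If $\varepsilon$ were known, one could use $\hat a_d=\varepsilon$. The proof of Theorem 3 shows that $c^*=(nh)^{-1/2}$ would then suffice for all $\kappa\ge\varepsilon^{1/2-\gamma}$. The additional factor in the middle phase is therefore caused by the requirement of validity under general dependence.

Three questions are not settled here.

- The boundary $\beta=(1-\tau)/2$ is excluded.
- Outside the calibration of Corollary 1, Theorems 3(b) and 4(b) differ in the argument of a logarithm. For $r\le n$ their orders agree when $h\le n^{1-\gamma}$ or $r\asymp h$, and otherwise differ by a factor of at most $\log(en)$.
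- For the joint count, optimality in the middle phase is proved only when $m$ grows at most polynomially in $n$.

## 3 EXAMPLES

Table 1 evaluates (1.2) for three growth rates of $m$. An entry of 1 means that fixed nonzero effects need not be enough.

Table 1: *Order of the critical effect size.*

| | $\beta=0$ | $0<\beta<(1-\tau)/2$ | $(1-\tau)/2<\beta<1$ |
|---|---|---|---|
| $m=n^a$, $a>0$ | $(n\log n)^{-1/2}$ | $(n\log n)^{-1/2}$ | $(n^{-1}\log n)^{1/2}$ |
| $\log m=n^a$, $0<a<1$ | $n^{-(1+a)/2}$ | $n^{-(1-a)/2}/\log n$ | $n^{-(1-a)/2}$ |
| $\log m\ge n$ | $n^{-1}$ | $1$ | $1$ |

With $\varepsilon$ known, the middle column would equal the first. The last row shows the largest contrast. There, with independent components and $0<\beta<1/2$, effects just above $1/n$ can be counted if independence is known. A bound that must be valid under all dependence structures fails for some fixed effect size.

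These are results about rates, and no simulations are reported. The constants in (2.3) have not been optimised: at $\alpha=0.05$ the estimator is zero unless $n$ is in the millions.

## APPENDIX

### Proofs

The $k$th summand of $T(p)$ is affine in each $\xi_{ik}$. Expand it about $\theta_k$. The coefficient of $\prod_{i\in A}(\xi_{ik}-\theta_k)$, for $|A|=d$, is $p^{(d)}(\theta_k)/\{d!\binom Nd\}$. Products over different sets $A$ are uncorrelated, so, as in Hoeffding (1948),

$$\mathrm{var}\{T(p)\}=\sum_{d=1}^N\binom Nd^{-1}\sum_{k,l}\frac{p^{(d)}(\theta_k)}{d!}\,\frac{p^{(d)}(\theta_l)}{d!}\,\sigma_{kl}^d. \tag{A.1}$$

**Lemma A1.** *Let $p=p_{R,J}$, $4RJ\le N$ and $x\in[-1,1]$. Then $0\le p(x)\le1$, and $p^{(d)}(0)=0$ for $0\le d<R$. If $|x|\ge8/J$, then $p(x)\ge1-e^{-R/16}$. For $1\le d\le N$,*

$$\binom Nd^{-1}\Big\{\frac{p^{(d)}(x)}{d!}\Big\}^2\le\Big\{\frac{200R^2J^2}{N\max(d,R)}\Big\}^d.$$

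*Proof.* The value $p(x)$ is the probability that a $\mathrm{Bi}\{2R,g_J(x)\}$ variable is at least $R/2$, and $g_J(x)=O(x^2)$ at zero. This gives the first two claims.

With $x=2\sin\phi$, we have $|\sum_{j\le J}\cos(2j\phi)|\le2/|x|$. Thus $g_J(x)\ge1/2-1/(J|x|)\ge3/8$ when $|x|\ge8/J$. Hoeffding's inequality gives the third claim.

Let $z$ be complex with $|z-x|\le y\le1/2$. The derivative of $\arcsin(z/2)$ has modulus below 1 on $|z|\le3/2$, so $|\mathrm{Im}\arcsin(z/2)|\le y$. Since $|\sin w|^2+|\cos w|^2=\cosh(2\,\mathrm{Im}\,w)$,

$$|p(z)|\le\{|g_J(z)|+|1-g_J(z)|\}^{2R}\le\cosh^{2R}(2Jy)\le\exp\{4R\min(J^2y^2,Jy)\}.$$

Apply Cauchy's estimate with $y=(d/R)^{1/2}/(2J)$ if $d\le R$, and with $y=d/(8RJ)$ if $R<d\le4RJ$. As $\binom Nd\ge(N/d)^d$, the resulting bounds are $(4e^2RJ^2/N)^d$ and $\{64eR^2J^2/(Nd)\}^d$. Higher derivatives vanish. $\square$

**Lemma A2.** *Suppose that $4RJ\le N$, that $a_d\le u^2(d/H)^d$ for all even $d\in[R,N]$, and that $\eta=400R^2J^2/(NH)\le1/2$. Then*

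$$\mathrm{var}\{T(p_{R,J})\}\le2\eta m^2\max(\kappa,u)^2.$$

*Proof.* For $R\le d\le4RJ$ we have $m^{-2}\sum_{k,l}|\sigma_{kl}|^d\le u^2(2d/H)^d$. For odd $d$ this follows from the Cauchy–Schwarz bound $(a_{d-1}a_{d+1})^{1/2}$.

For $d<R$, only the $m_1^2$ pairs with $\theta_k\theta_l\ne0$ contribute to (A.1). By Hölder's inequality,

$$m^{-2}\sum_{\theta_k\theta_l\ne0}|\sigma_{kl}|^d\le\kappa^{2(1-d/R)}a_R^{d/R}\le\max(\kappa,u)^2(R/H)^d.$$

By Lemma A1, the $d$th term of (A.1) is in both cases at most $\eta^dm^2\max(\kappa,u)^2$. Summing over $d\ge1$ completes the proof. $\square$

*Proof of Theorem 1.* Fix $\delta\in(0,1/2]$. Let $\mathcal E$ be the event that $a_d\le2^d\hat a_d$ for all even $d\in[16\log(1/\delta),N]$. By (2.2) and Markov's inequality, $\mathrm{pr}(\mathcal E^c)\le(4/3)\delta^{11}\le\delta/3$.

Condition on the dependence bound and suppose that $\mathcal E$ holds. By (2.3), Lemma A2 applies with $u=u_b$ and $\eta\le\delta^3/9$. Therefore

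$$E(T_b)\le m_1,\qquad \mathrm{var}(T_b)\le(2/9)\delta^3m^2\max(\kappa,u_b)^2. \tag{A.2}$$

These inequalities are trivial if $T_b$ was set to zero.

If $\hat m_1^\delta>m_1$, then $T_b-E(T_b)>\delta2^{-b}m$ for some $b$ with $2^{-b}>\kappa$. By Chebyshev's inequality, this has conditional probability at most

$$\frac{2\delta}9\sum_{b:\,2^{-b}>\kappa}\{4^b\kappa^2+(b+1)^{-2}\}\le\frac{2\delta}9\Big(\frac43+\frac{\pi^2}6\Big)\le\frac{2\delta}3.$$

Hence $\mathrm{pr}(\hat m_1^\delta>m_1)\le\delta$. Sum over $\delta=2^{-j}\alpha$. $\square$

*Proof of (2.6).* The nonzero eigenvalues of $G/m$ are those of the Gram matrix with entries $\langle\zeta_A,\zeta_{A'}\rangle$. This matrix has at most $\binom{N+d}d$ rows, and its diagonal entries are at most 1. For $A\ne A'$,

$$E\langle\zeta_A,\zeta_{A'}\rangle^2=m^{-2}\sum_{k,l}\{E(\zeta_{1k}^2\zeta_{1l}^2)\}^{|A\cap A'|}(\sigma_{kl}/2)^{|A\triangle A'|}\le\varepsilon.$$

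Bounding the off-diagonal part by its Frobenius norm gives $E(\Lambda_d)\le1+\binom{N+d}d\varepsilon^{1/2}$. Since $\binom{N+d}d\ge(N/d)^d$, the first bound follows.

For the second bound, fix $k,l$, and put $V_i=\zeta_{ik}\zeta_{il}$ and $w=|\sigma_{kl}|+(d/N)^{1/2}$. Apply (A.1) to the scalar variables $V_i$, with $p(x)=x^j$ and $j\le d$, and add the squared mean. This gives

$$\binom Nj^{-2}E\{e_j(V_1,\ldots,V_N)^2\}\le\sum_{i=0}^j\binom ji^2|\sigma_{kl}|^{2(j-i)}(d/N)^i\le w^{2j}.$$

Also $\binom Nj/\binom{N+d}d\le(d/N)^{d-j}\le w^{d-j}$. Consequently

$$\binom{N+d}d^{-1}E|G_{kl}|\le(d+1)w^d\le4^d\{|\sigma_{kl}|+(d/N)^{d/2}\}.$$

Averaging over $k,l$ proves the second bound. $\square$

In the remaining proofs we use the following likelihood ratio. Let $z_1,\ldots,z_n$ be the signs of the class 1 observations in a block of model (2.1). Relative to $\theta=0$, the likelihood ratio of the block is

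$$f_\theta=\prod_{i=1}^n(1+2\theta z_i)=\sum_{j=0}^n(2\theta)^je_j(z). \tag{A.3}$$

Under $\theta=0$ the $e_j(z)$ are orthogonal, with squared norms $\binom nj$.

*Proof of Proposition 1.* Use (2.1) with blocks of size one, and give the $m_1$ effects independent random signs. Put $2\delta=\exp(-4K_0^2)$. For large $n$, each non-null column has likelihood ratio

$$(f_c+f_{-c})/2\ge(f_cf_{-c})^{1/2}=(1-4c^2)^{n/2}\ge2\delta.$$

Each such column can thus be generated independently by drawing a null column with probability $2\delta$, and drawing from another distribution otherwise. With probability tending to one, at least $\delta m_1$ of these draws are null. Apply null-calibration conditionally on which draws are null. This proves the inequality on average over the signs, and hence for some choice of signs. $\square$

*Proof of Theorem 3.* Constants implicit in $\lesssim$ and $\gtrsim$ depend only on $\gamma$. Replacing $n$ by $N$ in $h$ and $c^*$ changes $c^*$ by a bounded factor, so we do this. We may assume that $c\le1$, as otherwise $m_1(c)=0$.

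Choose $j\ge1$ so that $\delta'=2^{-j}\alpha\in(\delta/8,\delta/4]$, and consider $\hat m_1^{\delta'}$. Choose $b$ with $2^{-b-1}<\kappa\le2^{-b}$, and write $u=u_b$. Then $\kappa^2\le u\le2\kappa$ and $u\gtrsim\kappa^{1+\gamma}$.

Let $\mathcal F$ be the event that $\hat a_d\le2^dE(\hat a_d)$ for all even $d\in[16\log(1/\delta'),N]$. As before, $\mathrm{pr}(\mathcal F^c)\le\delta'/3$. On $\mathcal F$, (2.6) gives $(d/2)(u^2/\hat a_d)^{1/d}\ge\max(A_d,B_d)/128$ for these $d$, where

$$A_d=\min\{Nu^{2/d},\ d(u^2/\varepsilon^{1/2})^{1/d}\},\qquad B_d=\min\{(Nd)^{1/2}u^{2/d},\ d(u^2/\varepsilon)^{1/d}\}.$$

In case (a), put $R_0=r$. For $R_0\le d\le N$ we have $u^{2/d}\ge e^{-4}$, so $A_d\gtrsim r$.

In case (b), put $t=\log(eN/h)\ge1$ and $R_0=16(1+r/t)$. Then $N=he^{t-1}$, and $u^{2/d}\ge e^{-t/4}$ for $d\ge R_0$. Moreover $u^2\gtrsim\kappa^{2+2\gamma}\ge\varepsilon^{1-\gamma}$. The inequality $dx^{1/d}\ge d+\log x$ therefore gives

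$$d(u^2/\varepsilon)^{1/d}\gtrsim\ell\qquad(d\ge1). \tag{A.4}$$

For $d\ge R_0$ there are two possibilities.

- If $\kappa\ge\varepsilon^{1/10}$, then $u^2/\varepsilon^{1/2}\ge\varepsilon^{-1/10}$. Hence $A_d\ge\min(h/e,\ell/10)\gtrsim h$.
- If $\kappa<\varepsilon^{1/10}$, then $r\ge\ell/10$ and $d\ge h/t$. Hence $(Nd)^{1/2}u^{2/d}\ge he^{t/4-1/2}t^{-1/2}\ge h/2$, and (A.4) gives $B_d\gtrsim h$.

In either case (a) or (b), let $R$ be the least even integer not below $\max\{R_0,16\log(1/\delta')\}$. Then $R\lesssim R_0\log(1/\delta')$. Since $c^*\le\delta^2/K$ and $R_0\lesssim Nc^*$, we have $R\le N$ if $K$ is large. On $\mathcal F$, the bounds above show that $\{NH_b(R)\}^{1/2}/R_0\gtrsim1/c^*$. Thus

$$J_b(R)+1\gtrsim\frac{\delta'^{3/2}}{c^*\log(1/\delta')}\gtrsim\frac{\delta^2}{c^*}\ge\frac Kc.$$

For large $K$, the selected $J$ is therefore at least $8/c$.

Now condition on the dependence bound and suppose that $\mathcal E\cap\mathcal F$ holds, with $\mathcal E$ defined for $\delta'$. Lemma A1 gives $E(T_b)\ge(1-\delta')m_1(c)$. By (A.2), $T_b\ge E(T_b)-\delta'm_1$ except with probability $8\delta'/9$. As $m_1\le2^{-b}m\le2m_1$, we obtain $\hat m_1^{\delta'}\ge m_1(c)-4\delta'm_1$ with unconditional probability at least $1-2\delta'$. This proves the theorem.

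If $\hat a_d=\varepsilon$ is used instead, (2.2) holds because $a_d\le\bar\sigma\le\varepsilon$. By (A.4), $H_b(R)\gtrsim h$ for every $R$. The same argument with $R_0=1$ proves the remark after Corollary 1. $\square$

The next two lemmas use Bernstein's inequality: a polynomial $P$ of degree at most $D$ satisfies

$$|P(\cos w)|\le e^{D|\mathrm{Im}\,w|}\max_{[-1,1]}|P|\qquad(w\in\mathbb C). \tag{A.5}$$

It follows from the maximum principle applied to $z^DP\{(z+z^{-1})/2\}$. We write $\|\mu\|$ for the total variation norm of a signed measure.

**Lemma A3.** *Let $1\le q\le D$ be integers and let $0<c\le L/2$. There is a symmetric signed measure $\mu$ on $\{c\le|\theta|\le L\}$, of total mass 1, whose moments of orders $2q-1,\ldots,2D$ vanish, and for which*

$$\|\mu\|\le M=1+2\cdot4^{-q}\exp(6Dc/L).$$

*Proof.* Let $P$ lie in the span of $1,t^q,\ldots,t^D$, with $|P|\le1$ on $[c^2,L^2]$. Substitute $t=c^2+(L^2-c^2)\sin^2(w/2)$, which is affine in $\cos w$. Since $|\mathrm{Im}\,w|\le2|\sin(w/2)|$, (A.5) gives $|P(t)|\le\exp(6Dc/L)$ for complex $|t|\le4c^2$. By Cauchy's estimate,

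$$|P(0)|\le|P(c^2)|+\exp(6Dc/L)\sum_{j\ge q}4^{-j}\le M.$$

By the Hahn–Banach and Riesz theorems, $P\mapsto P(0)$ is represented on this span by a signed measure on $[c^2,L^2]$ of norm at most $M$. Transfer it to $\theta=\pm t^{1/2}$, with equal weights on the two signs. $\square$

The following construction uses characters of a binary vector space, as do the standard constructions of limited independence (Alon et al., 1986).

**Lemma A4.** *Let $1\le d\le n$, $\eta\in(0,1)$ and $A=(en/d)^d$. Let $\lambda_1,\ldots,\lambda_d\in[-2,2]$, and put $\lambda_j=0$ for $j>d$. There exist a finite set $\Omega$ and a nonnegative measure $Q$ on functions $\psi:\Omega\to[-1,1]$ with the following properties.*

(i) *Every $\psi$ has average zero over $\Omega$, and $\|Q\|\le128\eta^{-4}A^{12}$.*

(ii) *If $\omega_1,\ldots,\omega_n$ are independent and uniform on $\Omega$, then with probability at least $1-\eta$,*

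$$\int\prod_{i\in S}\psi(\omega_i)\,dQ(\psi)=\lambda_{|S|}\quad\text{for every nonempty }S\subseteq\{1,\ldots,n\}. \tag{A.6}$$

*Proof.* Note that $A\ge e^d$, and that at most $A$ subsets of $\{1,\ldots,n\}$ have size at most $d$. We combine three ingredients.

First, let $P$ have degree at most $n$, with $|P|\le1$ on $[-1,1]$. Since $|\mathrm{Im}\,w|\le|\cos w|$, (A.5) gives $|P(z)|\le e^{n|z|}$. For $1\le j\le d$, the $j$th coefficient of $P$ is thus at most $(en/j)^j\le A$ in modulus. By duality, there is a signed measure $\mu_0$ on $[-1,1]$ with

$$\int x^jd\mu_0=\lambda_j\quad(1\le j\le n),\qquad \|\mu_0\|\le2dA\le2A^2.$$

Secondly, for $I\subseteq\{1,\ldots,n\}$ with $|I|\le d$, put

$$\pi_I=\sum_{I'\supseteq I,\ |I'|\le d}(-1)^{|I'\setminus I|}.$$

Inclusion–exclusion gives $\sum_{I\supseteq C}\pi_I=1$ whenever $|C|\le d$. Also $\sum_I|\pi_I|\le2^dA\le A^2$.

Thirdly, for $v,w\in\mathbb F_2^t$ let $\chi_w(v)=(-1)^{w\cdot v}$, and let $|w|$ be the number of nonzero entries of $w$. If $|v|\ge2$, then

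$$\sum_{w\ne0}\chi_w(v)=-1,\qquad \sum_{w\ne0}(|w|-1)\chi_w(v)=1. \tag{A.7}$$

Indeed, both sums vanish when the term $w=0$ is included, because $1$ and $|w|-1$ are sums of functions of one coordinate of $w$. Thus either sign is a nonnegative combination of nonconstant characters, with total weight at most $4^t$. Let $t$ be the least integer with $2^{t/2}\ge2A^2/\eta$, so that $4^t\le64A^8/\eta^4$.

Take $\Omega=\{1,\ldots,n\}\times\mathbb F_2^t$, and use the functions

$$\psi_{x,I,w}(l,v)=x\,1\{l\in I\}\chi_w(v)\qquad(w\ne0).$$

Define $Q$ by giving $(x,I,w)$ the weight $|\mu_0|(dx)\,|\pi_I|$, multiplied by $|w|-1$ where the signed measure $\pi_I\mu_0$ is positive and by 1 where it is negative. Then (i) holds.

For (ii), write $\omega_i=(l_i,v_i)$, $C_S=\{l_i:i\in S\}$ and $v_S=\sum_{i\in S}v_i$. If $|C_S|>d$, both sides of (A.6) are zero. If $|C_S|\le d$ and $|v_S|\ge2$, then by (A.7) the left side equals

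$$\int x^{|S|}d\mu_0\ \sum_{I\supseteq C_S}\pi_I=\lambda_{|S|}.$$

It remains to exclude $|C_S|\le d$ with $|v_S|\le1$. The expected number of sets $S$ with $|C_S|\le d$ is at most

$$\sum_{|I|=d}E\big(2^{\#\{i:\,l_i\in I\}}\big)=\binom nd(1+d/n)^n\le A^2.$$

For nonempty $S$, the vector $v_S$ is uniform and independent of the $l_i$. Hence $\mathrm{pr}(|v_S|\le1)=(t+1)2^{-t}\le2\cdot2^{-t/2}\le\eta/A^2$. A union bound completes the proof. $\square$

*Proof of Theorem 4.* Let $\tilde m_1$ be valid, and put $s=\lfloor\varepsilon m\rfloor\ge\varepsilon m/2$. All blocks below have size at most $s$. Components not assigned to a block are independent and null. Since the classes shrink as $c$ increases, it suffices to prove each part for a value of $c$ at least as large as the stated bound.

For (a) and (b), take a constant $K_1\ge1$ and put

$$D=\min(n,\lceil K_1\ell\rceil),\qquad L=(D/n)^{1/2}/8.$$

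Then $h\le D\le2K_1h$. Let $\mu=\mu_+-\mu_-$ come from Lemma A3, and let $\Delta_0$ be the unit mass at zero. Define the probability measures

$$\nu=\mu_+/\|\mu_+\|,\qquad \nu'=(\mu_-+\Delta_0)/\|\mu_+\|.$$

The first is supported on $|\theta|\ge c$, and the second has mass at least $1/M$ at zero.

Let $f_\nu$ and $f_{\nu'}$ be the corresponding mixtures of (A.3). Their difference is $\sum_{j\ge1}\lambda_je_j(z)$, where $|\lambda_j|\le2(2L)^j$ and $\lambda_j=0$ for $2q-1\le j\le2D$. Hence

$$f_\nu-f_{\nu'}=\sum_{1\le j\le2q-2}\lambda_je_j(z)+W, \tag{A.8}$$

where, under $\theta=0$,

$$E(W^2)\le4\sum_{j>2D}\binom nj(2L)^{2j}\le4\sum_{j>2D}(e/32)^j\le e^{-4D}.$$

If $D=n$, then $W=0$. For any $B\le3/\varepsilon$, it follows that

$$B\,E|W|\le3e^{-K_1\ell}. \tag{A.9}$$

*Part (a).* Take $q=1$ and $c=K_0(nh)^{-1/2}$. Then $c\le L/2$ once $\min(n,K_1)\ge256K_0^2$, and

$$M\le M_0=2\exp(72K_0K_1^{1/2}).$$

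Divide $\lfloor\kappa m\rfloor$ components into $B\le3/\varepsilon$ blocks. Draw the block effects independently, either all from $\nu$ or all from $\nu'$. The first prior is supported on $\mathcal P(\kappa,\varepsilon,c)$. By (A.8) and (A.9), the two laws of the data are within total variation distance $3e^{-K_1}$.

Under the second prior, the fraction of these components that are null has mean at least $1/M_0$. It is therefore at least $1/(2M_0)$ with probability at least $1/(2M_0)$. By validity, the event

$$\tilde m_1\le\{1-1/(2M_0)\}\lfloor\kappa m\rfloor$$

has probability at least $(1-\alpha)/(2M_0)$. Choose $K_1$ so large that $3e^{-K_1}\le(1-\alpha)/(4M_0)$. The event then has probability at least $(1-\alpha)/(4M_0)$ under the first prior, which rules out consistency.

*Part (b).* Take $K_1=1$, and put

$$q=\max\{1,\lfloor k_1r'/\log(en/r')\rfloor\},\qquad c=\frac{qL}{6D}=\frac q{48(nD)^{1/2}},$$

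where $k_1\le1/2$ is a small absolute constant. Since $r\le\ell$, we have $q\le D$. Thus $c\le L/2$ and $M\le3$. This $c$ is at least the bound in the theorem if $k_0$ is small enough in terms of $k_1$.

Put $\eta=(1-\alpha)/2$. If $q=1$, let $Q=0$ and let $\Omega$ be a single point. Otherwise apply Lemma A4 with $d=2q$ and the coefficients $\lambda_1,\ldots,\lambda_{2q}$ above. As $x\log(en/x)$ increases on $(0,n]$,

$$d\log(en/d)\le2k_1\{2-\log(2k_1)\}r'\le r/24$$

for small $k_1$. Hence $\|Q\|=O(\kappa^{-1/2})$. With $\kappa'=2\kappa/3$, we have $\kappa'(1+\|Q\|)\le1$ for large $n$.

Form $B=\lfloor m/s\rfloor$ blocks of size $s$. Then $1/(2\varepsilon)\le B\le2/\varepsilon$, and $B\kappa\ge1/(2\kappa)\to\infty$. We compare two priors.

Under the first prior, each block independently receives an effect from $\nu$ with probability $\kappa'$, and is otherwise null. With probability tending to one, $0.9\kappa'Bs\le m_1\le\kappa Bs$. The distribution then belongs to $\mathcal P(\kappa,\varepsilon,c)$, because $m/2\le Bs\le m$.

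Under the second prior, each block independently receives a function $\psi$ on $\Omega$, as follows:

- with probability $\kappa'$, it is the constant $2\theta$, with $\theta$ drawn from $\nu'$;
- with probability $\kappa'\|Q\|$, it is drawn from $Q/\|Q\|$;
- otherwise it is zero.

Class 0 is as in §2.2. Each class 1 observation is generated by drawing its own uniform $\omega\in\Omega$, and then drawing the blocks independently with densities $\{1+\psi(\omega)\,\mathrm{sign}(x)\}/2$.

For fixed functions, the observations within each class are independent and identically distributed, so validity applies. A block whose function comes from $Q$ is marginally uniform in both classes, and is thus null. Each block is therefore non-null with probability at most $2\kappa'/3$. Consequently, under the second prior,

$$\mathrm{pr}(\tilde m_1\le0.75\kappa'Bs)\ge1-\alpha-o(1). \tag{A.10}$$

Now condition on latent variables $\omega_1,\ldots,\omega_n$ satisfying (A.6), and average over the functions. The blocks are independent, and by (A.6) and (A.8) each has likelihood ratio

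$$1+\kappa'(f_{\nu'}-1)+\kappa'\sum_{1\le j\le2q-2}\lambda_je_j(z)=1+\kappa'(f_\nu-1)-\kappa'W.$$

Under the first prior, the blocks are independent with likelihood ratio $1+\kappa'(f_\nu-1)$. Since $\ell\to\infty$, (A.9) shows that the two laws of the data are within total variation distance $\eta+o(1)$.

By (A.10), under the first prior the distribution lies in $\mathcal P(\kappa,\varepsilon,c)$ and $\tilde m_1\le(5/6)m_1$ with probability at least $(1-\alpha)/2-o(1)$. This rules out consistency.

*Part (c).* We use the usual second-moment argument. Form $U\ge1/(2\kappa)$ disjoint groups of $\lfloor\kappa m\rfloor$ components. Split every group in the same way into $B\le1+2\kappa/\varepsilon$ blocks. Independently for each of the $B$ block positions, select a group uniformly at random and give its block the effect $c$. Every resulting distribution belongs to $\mathcal P(\kappa,\varepsilon,c)$.

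The condition $\kappa\le\varepsilon^{1/2+\gamma}$ implies that $B/U\le2\kappa+4\kappa^2/\varepsilon\le6\kappa^{2\gamma}$. Relative to the same block model with all effects zero, the mixture likelihood ratio has second moment

$$\Big\{1+\frac{(1+4c^2)^n-1}U\Big\}^B\le\exp(6\kappa^{2\gamma}e^{4nc^2})\le\exp(6\kappa^\gamma)\to1.$$

The total variation distance therefore tends to zero. By validity, $\mathrm{pr}(\tilde m_1\le0)\ge1-\alpha-o(1)$ under the mixture, which rules out consistency.

Parts (a) and (c) use only distributions from §2.2, for which the joint count equals $m_1$. This proves the last assertion. $\square$

*Proof of Corollary 1.* We have $\ell\asymp\log m$. Also $r\asymp1$ if $\beta=0$, whereas $r\asymp\log m$ and $r'\asymp h$ if $\beta>0$.

If $\beta<(1-\tau)/2$, Theorem 3(b) applies for small $\gamma$ and large $m$. The converse is Theorem 4(a) when $\beta=0$ and Theorem 4(b) when $\beta>0$. If $\beta>(1-\tau)/2$, use Theorems 3(a) and 4(c).

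When $\beta>0$ and $\log m>n$, we have $\rho\asymp1$, and only the impossibility statement has content. For $\beta=0$, necessity follows by applying Theorem 4(a) along any subsequence on which $c/\rho$ is bounded. $\square$
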